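# Limits of Interval Reduction in Learning from Interval Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Pukdee, Ke and Gupta (2025) bound the error of regression from interval targets by the average width of the intervals after Lipschitz continuity has been used to shrink them. They also represent the consistent hypotheses by a small ensemble. We determine how far both ideas can be taken for Hölder classes of every order $s$ on $\mathbb R^d$. First, we prove an instance-wise lower bound. On every interval distribution that admits a hypothesis strictly inside the Hölder ball, no learner can beat the average reduced width by more than a constant factor, whatever the sample size. The proof constructs a fixed number of consistent hypotheses whose predictions span a constant fraction of every reduced interval. Second, we determine how many hypotheses this takes: two for $s\le1$, $\Theta(d)$ for $1<s\le2$, and $(1+o(1))\,d^r/r!$ for $s>2$ as $d\to\infty$, where $r=\lceil s\rceil-1$. Finally, we show that for two-layer networks with bounded weights the lower bound fails and no fixed ensemble size suffices, even in one dimension.

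## 1 Introduction

In regression with interval targets, each input $x$ comes with an interval $[l,u]$ that contains its label. Pukdee et al. (2025) observed that smoothness lets neighboring intervals constrain each other. An $m$-Lipschitz hypothesis that respects all the intervals takes its value at $x$ between
$$l^{(m)}_{\mathcal D\to x}=\sup_{x'}\big(l_{x'}-m|x-x'|\big)\qquad\text{and}\qquad u^{(m)}_{\mathcal D\to x}=\inf_{x'}\big(u_{x'}+m|x-x'|\big).\tag{1}$$
The average width of these reduced intervals is the term of their generalization bound (their Theorem 4.1) that does not vanish with more data. They call it irreducible, and show that it can be tight for constant hypotheses.

A smoother class gives narrower intervals than (1). There is also a second possible source of improvement. The average width charges each input for its own worst case, whereas the error is measured against a single target function. If different inputs need incompatible worst cases, the width overstates the error.

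For the class of all Lipschitz functions this cannot happen, because both functions in (1) are themselves consistent hypotheses. That argument ends at first-order smoothness. Under the single constraint $f(0)=0$, the largest value of a twice differentiable hypothesis near the origin is of order $|x|$, and no differentiable function follows this envelope. We ask whether the average width still measures the error, and how many hypotheses are needed to witness it.

### 1.1 Summary of contributions

- First, we show that the exact reduced width determines the irreducible error up to a constant, for every Hölder class and every interval distribution with slack (Theorem 4.2). The constant depends only on the order, the dimension and the slack. We assume nothing about the input density or the ambiguity degree.
- Second, we study the ensembles that Pukdee et al. use as pseudo labels (their Section 5.1) and for estimating reduced intervals (their Appendix G). About $d^r/r!$ well-chosen hypotheses span a constant fraction of every reduced interval when $s>2$ (Theorem 4.1). An example shows that this number is asymptotically optimal (Theorem 5.1).
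- We give two examples that mark the limits of the lower bound. One concerns bounded two-layer networks, the running example of Pukdee et al. For this class, their irreducible term can be improved by an unbounded factor (Proposition 4.3).

### 1.2 Related work

Cheng et al. (2023) proved consistency for interval targets under a small ambiguity degree, and Pukdee et al. (2025) gave upper bounds without that assumption. Alkaee Taleghan et al. (2026) study intervals from several experts. In econometrics, the consistent hypotheses form an identified set (Manski and Tamer, 2002). Coresets for the $\ell_1$ center problem (Carmel et al., 2025) preserve one aggregate radius, whereas our ensembles must preserve a width at every input.

The closest lower bounds that we know are classical. The case $s\le1$ follows from the extension formula of McShane (1934). For exact labels on the line and a bound on one derivative of integer order, two perfect splines trace the envelope of all interpolants (Gaffney and Powell, 1976; Micchelli et al., 1976). We know of no earlier result for general interval data with $s>1$ and $d>1$.

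Our tools come from the extension problem of Whitney (1934). We borrow convex sets of Taylor polynomials, adapted covers, and induction on the number of thick directions from Fefferman (2005), Fefferman et al. (2016), and Fefferman and Shvartsman (2018). Those papers decide whether one consistent function exists. We need a few consistent functions that are well separated everywhere at once. Formula (1) is the scalar case of the balanced refinement of Shvartsman (2021).

Our count of hypotheses is a quantitative analogue of the bound of Forster (1964) on generators of a module. The local perturbations are in the spirit of Donaldson (1996). Our main example uses a count of powers of linear forms due to Białynicki-Birula and Schinzel (2008), and we prove the version we need.

### 1.3 Preliminaries and notation

Fix $s>0$, and write $r=\lceil s\rceil-1$ and $\alpha=s-r\in(0,1]$. The Hölder norm of a function on $\mathbb R^d$ is
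$$\|f\|=\max\Big\{\max_{|\beta|\le r}\sup_x|\partial^\beta f(x)|,\ \max_{|\beta|=r}\sup_{x\ne y}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{|x-y|^\alpha}\Big\},$$
where vectors carry the Euclidean norm. Our hypothesis class is $\mathcal F=\{f:\|f\|\le1\}$. Other radii follow by rescaling the labels. The loss is $\ell(y,y')=\psi(|y-y'|)$, where $\psi$ is nondecreasing and vanishes exactly at zero. For a target $f^*\in\mathcal F$, let $\operatorname{err}(f)=\mathbb E\,\ell(f(X),f^*(X))$.

**Interval targets.** The learner receives independent samples $(X,L,U)\sim\mathcal D_I$, with $f^*(X)\in[L,U]$ almost surely. Let $S(x)$ be the intersection of all $[l,u]$ with $(x,l,u)$ in the support of $\mathcal D_I$, and let $S(x)=\mathbb R$ if there are none. A function of finite norm is *consistent* if $f(x)\in S(x)$ for all $x$.

We write $\widetilde{\mathcal F}_0$ for the consistent members of $\mathcal F$. By continuity, these are the hypotheses whose expected projection loss $\mathbb E\min_{y\in[L,U]}\ell(f(X),y)$ is zero. Any of them could be the target behind $\mathcal D_I$.

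**Assumption 1 (Slack).** Some consistent $f^\circ$ has $\|f^\circ\|\le1-\kappa$, where $0<\kappa\le1$.

## 2 Reducing intervals using higher-order smoothness

**Definition 2.1 (Reduced interval).** The reduced interval at $x$ is $I(x)=\{f(x):f\in\widetilde{\mathcal F}_0\}$. We denote its length by $w(x)$ and set $W=\mathbb E\,w(X)$.

This is the smallest interval guaranteed to contain the label. The following standard facts give the upper bounds that we will match. Their proof is in Appendix D.1.

**Proposition 2.2.**

1. The midpoint of $I(x)$ has error at most $\mathbb E\,\psi(w(X)/2)$ for every target in $\widetilde{\mathcal F}_0$.
2. If $\psi$ is continuous, then almost surely every sequence of empirical projection-loss minimizers $\hat f_n\in\mathcal F$ satisfies $\limsup_n\operatorname{err}(\hat f_n)\le\mathbb E\,\psi(w(X))$.
3. If $s\le1$, both endpoints of $I(x)$, as functions of $x$, belong to $\widetilde{\mathcal F}_0$.

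For $s=1$, the interval $I(x)$ is given by (1), truncated to $[-1,1]$. For $s>1$ it can be much smaller. With exact zero labels on a one-dimensional grid of spacing $h$, formula (1) leaves width of order $h$ at the midpoints, while Rolle's theorem gives $w=O(h^s)$.

## 3 Properties of consistent hypotheses

Our main tool is a structural theorem, which we state for functions with values in $\mathbb R^q$. Let $\mathcal P$ be the space of $\mathbb R^q$-valued polynomials of degree at most $r$ on $\mathbb R^d$. Let $J_xf\in\mathcal P$ be the Taylor polynomial, or jet, of $f$ at $x$. Put
$$D=\dim\mathcal P=q\binom{d+r}{r},\qquad N=D+\lfloor d/\alpha\rfloor+1.$$

**Theorem 3.1.** Let $S(x)\subseteq\mathbb R^q$ be arbitrary closed convex sets that admit a consistent function of norm at most $1$. There are functions $g,h_1,\dots,h_N$ of norm at most $A=A(s,d,q)\ge1$ such that:

1. every $g\pm h_i$ is consistent;
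2. for all consistent $f,f'$ of norm at most $1$, all $x\in\mathbb R^d$, and all linear functionals $\varphi$ on $\mathcal P$,
$$|\varphi(J_x(f-f'))|\le A\max_i|\varphi(J_xh_i)|.$$

*Proof outline (the full proof is in Appendix B).* At each point, the jets of differences of consistent functions form a convex set in $\mathcal P$. We attach $D$ length scales to this set, one for each of its widths, and show that each scale varies slowly with the point. We process these scales from largest to smallest. At each stage, the functions already built cancel the large part of any consistent change, so the remainder can be cut off to a ball at the current scale. Random multiples of these local changes are then added to the $h_i$, and the local lemma shows that one choice works on all balls. The data may involve infinitely many length scales, but there are only $D$ stages, which keeps the constants uniform.

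## 4 Main results

We return to scalar hypotheses, so that $q=1$. The *spread* of $f_1,\dots,f_k$ at $x$ is $\max_if_i(x)-\min_if_i(x)$.

**Theorem 4.1 (A fixed ensemble spans every reduced interval).** Let $k=\binom{d+r}{r}+\lfloor d/\alpha\rfloor+2$. There is $c=c(s,d)>0$ such that, for every $\mathcal D_I$ satisfying Assumption 1, some $f_1,\dots,f_k\in\widetilde{\mathcal F}_0$ have spread at least $c\kappa\,w(x)$ at every $x\in\mathbb R^d$.

*Proof.* Take $g,h_1,\dots,h_N$ from Theorem 3.1, and note that $k=N+1$. Put $h_k=0$, $t=\kappa/(2A)$, and
$$f_i=(1-t)f^\circ+t(g+h_i).$$
These functions are consistent by convexity, and their norms are at most $1-\kappa+2At=1$. The functional $\varphi(P)=P(x)$ gives $\max_i|h_i(x)|\ge w(x)/A$. Hence the spread is at least $\kappa w(x)/(2A^2)$. ∎

**Theorem 4.2 (Lower bound, every interval distribution).** Suppose that Assumption 1 holds. For every sample size and every possibly randomized learner $\hat f$, some target $f^*\in\widetilde{\mathcal F}_0$ has
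$$\mathbb E[\operatorname{err}(\hat f)]\ \ge\ \frac1k\,\mathbb E\,\psi\Big(\frac{c\kappa\,w(X)}2\Big).$$
The learner may know $\mathcal D_I$ and may output functions outside $\mathcal F$. In particular, for the absolute loss,
$$\underbrace{\frac{c\kappa}{2k}\,W}_{(a)}\ \le\ \inf_h\sup_{f^*\in\widetilde{\mathcal F}_0}\mathbb E\,|h(X)-f^*(X)|\ \le\ \underbrace{\frac W2}_{(b)},$$
where $h$ ranges over all measurable functions.

*Proof.* The learner's output has the same distribution under each of the $k$ targets in Theorem 4.1. At every $x$, one of these targets differs from the prediction by at least $c\kappa w(x)/2$. Their $k$ expected errors therefore sum to at least $\mathbb E\,\psi(c\kappa w(X)/2)$. The upper bound is Proposition 2.2. ∎

**Interpretation:**

(a) The lower bound holds on each distribution separately. Neither a minmax objective nor any other method can gain more than a constant factor from interactions between different inputs.

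(b) For Hölder classes with $s\ge1$, the irreducible term of Pukdee et al. can be lowered from the width of (1) to $W$. Up to a constant, it can be lowered no further. By Proposition 2.2, their projection method already reaches this level in the limit.

Both theorems also cover varying-coefficient hypotheses $(x,a)\mapsto\langle a,g(x)\rangle$, where $g:\mathbb R^d\to\mathbb R^q$ has $\|g\|\le1$. Scalar intervals confine $g(x)$ to a closed convex set. We apply Theorem 3.1 with $\varphi(P)=\langle a,P(x)\rangle$ and $k=N+1$, and $c$ then also depends on $q$.

The next two examples show that the assumptions matter. Both use the absolute loss, and their proofs are in Appendix D.

**Proposition 4.3 (Two-layer networks).** Replace $\mathcal F$ by the networks $b_0+b_1x+\sum_ja_j(x-t_j)_+$ on $[0,1]$, with $|b_0|,|b_1|\le1$, $t_j\in[0,1]$ and $\sum_j|a_j|\le1$. For every integer $J\ge1$ there is an interval distribution with $W>0$, for which the zero function is consistent, such that:

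1. predicting zero has error at most $W/J$ for every consistent target;
2. any consistent ensemble with spread at least $c\,w(x)$ everywhere has at least $cJ$ members.

Every interval that contains the values of all consistent hypotheses at $x$ contains $I(x)$. So, for this class, no way of reducing the intervals makes their average width tight.

**Proposition 4.4 (Slack).** Consider varying coefficients with $q=2$ and $s=d=1$. For every integer $J\ge1$ there is a realizable distribution with $W>0$ on which some predictor has error at most $W/\sqrt{2J}$ for every consistent target.

## 5 Representing reduced intervals using pseudo labels

Pukdee et al. estimate the reduced interval by $[\min_if_i(x),\max_if_i(x)]$, using ten trained models. At any one input, two hypotheses are enough. Since $d+1$ generic functions on $\mathbb R^d$ have no common zero, one might expect $d+2$ hypotheses to be enough for all inputs. The next theorem shows that many more can be needed.

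**Theorem 5.1 (Lower bound on the ensemble size).** Let $s>1$, $d\ge2$, and $k\le\binom{d+r-2}{r}$. For every $\zeta>0$ there is a compactly supported interval distribution with target $f^*=0$ that has the following property. For all $f_1,\dots,f_k\in\widetilde{\mathcal F}_0$, some input $x$ of positive probability has $w(x)>0$ and spread at most $\zeta\,w(x)$.

The proof is in Appendix C. It places small clusters of exact labels along a short line segment. Each cluster forces the prediction at one further point to read off a prescribed linear functional of the derivatives of order $r$ across the segment. A small ensemble agrees on some such functional, and one of the clusters exposes this agreement.

Let $k^*(s,d)$ be the least $k$ for which the conclusion of Theorem 4.1 holds with some $c(s,d)>0$. Proposition 2.2 and Theorems 4.1 and 5.1 give the following.

**Corollary 5.2.** If $s\le1$, then $k^*(s,d)=2$. If $s>1$ and $d\ge2$, then
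$$\binom{d+r-2}{r}+1\ \le\ k^*(s,d)\ \le\ \binom{d+r}{r}+\lfloor d/\alpha\rfloor+2.$$
For fixed $s$ and $d\to\infty$, this is $\Theta(d)$ when $1<s\le2$, and $(1+O(1/d))\,d^r/r!$ when $s>2$.

For example, $46\le k^*(3,10)\le78$. Additional smoothness narrows the reduced intervals, but it increases the number of hypotheses needed to represent them.

## 6 Conclusion

For Hölder classes of every order, the average reduced width is the irreducible error up to a constant, on every interval distribution with slack. The number of hypotheses needed to witness all the widths grows like $d^{\lceil s\rceil-1}$. The proof relies on the fact that a Hölder norm allows independent changes in disjoint regions. Bounded two-layer networks share one budget across regions, and for them the width can overstate the error by any factor.

## A Limitations

We treat the realizable setting and the part of the error that does not vanish with the sample size. The constant $c(s,d)$ comes from a $D$-step induction and is very small; we do not determine its best value. Theorem 4.1 is an existence statement and does not cover ensembles obtained from random initializations. Theorem 5.1 concerns the worst input rather than the average input. Proposition 4.4 shows that slack is needed for varying coefficients, but we do not know whether it is needed for scalar Hölder classes with $s>1$.

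## B Proof of Theorem 3.1

In this section $C$ denotes positive constants that depend only on $s,d,q$. Fix a consistent $f^\circ$ of norm at most $1$.

### B.1 Jets and scales

Let $V$ be the set of consistent functions of norm at most $2$, and put
$$K(x)=\{J_x(f-f'):f,f'\in V\}.$$
This set is convex and symmetric, and it is compact by the Arzelà–Ascoli theorem. If $f$ is consistent and $\|f\|\le A$ with $A\ge1$, then $(1-1/A)f^\circ+f/A\in V$. Therefore
$$J_x(f-f')\in A\,K(x)\quad\text{for all consistent }f,f'\text{ of norm at most }A.\tag{2}$$

For $\delta\ge0$, let
$$B(x,\delta)=\{P\in\mathcal P:|\partial^\beta P(x)|\le\delta^{s-|\beta|}\text{ for all }|\beta|\le r\}.$$
We write $K_x(\varphi)$ and $B_{x,\delta}(\varphi)$ for the maxima of a linear functional $\varphi$ over $K(x)$ and $B(x,\delta)$. The definition and Taylor's theorem give
$$t^sB(x,\delta)\subseteq B(x,t\delta)\subseteq t^\alpha B(x,\delta)\qquad(0\le t\le1),\tag{3}$$
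$$B(x,\delta)\subseteq C\,B(y,\delta)\qquad(|x-y|\le\delta),\tag{4}$$
$$J_xf-J_yf\in C\|f\|\,B(x,|x-y|).\tag{5}$$

For $0\le j\le D$, define the $j$-th scale at $x$ by
$$\delta_j(x)=\min\{\delta\ge0:K(x)\subseteq L+B(x,\delta)\text{ for some subspace }L\text{ of dimension }j\}.$$
The minimum is attained, by compactness of the Grassmannian. We have $4^{1/\alpha}\ge\delta_0\ge\dots\ge\delta_D=0$. By (5), $K(y)\subseteq K(x)+C\,B(x,|x-y|)$. Together with (3) and (4), this gives
$$\delta_j(y)\le C\big(\delta_j(x)+|x-y|\big).\tag{6}$$

The next lemma shows that a constant-factor gain at one scale lets us pass to the next scale, however much smaller it is.

**Lemma B.1.** Fix $x$, $j<D$ and $A\ge1$. Let $H\subseteq A\,K(x)$ be compact, convex and symmetric, and suppose that $K(x)\subseteq AH+\frac18B(x,\delta_j(x))$. Then
$$K(x)\subseteq A'H+A'B(x,\delta_{j+1}(x)),$$
where $A'$ depends only on $A$ and $s$.

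*Proof.* Write $K=K(x)$, $B=B(x,\delta_j(x))$, $B'=B(x,\delta_{j+1}(x))$ and $\Lambda=1+A^2$. We may assume that $\delta_j(x)>0$. If $\Lambda B'\not\subseteq\frac18B$, then (3) gives $\delta_{j+1}(x)/\delta_j(x)>(8\Lambda)^{-1/\alpha}$. In that case $B\subseteq(8\Lambda)^{s/\alpha}B'$, and we are done. So assume that $\Lambda B'\subseteq\frac18B$.

Choose $L$ of dimension $j+1$ with $K\subseteq L+B'$, and let $T=L\cap(K+B')$. Then $K\subseteq T+B'$. We claim that
$$L\cap\tfrac12B\subseteq T.$$
Otherwise, separate some $v\in L\cap\frac12B$ from $T$ by a functional $\varphi$ on $L$ with $\varphi(v)=1$ and $|\varphi|\le1$ on $T$. Then $T\subseteq\ker\varphi+[-v,v]$, so $K\subseteq\ker\varphi+\frac58B$. Since $\dim\ker\varphi=j$, this and (3) contradict the minimality of $\delta_j(x)$.

Now write any $P\in K$ as $P_0+E$, with $P_0\in AH$ and $E\in\frac18B$. Since $E=P-P_0\in\Lambda K$, we can write $E=E_0+E_1$ with $E_0\in L$ and $E_1\in\Lambda B'\subseteq\frac18B$. Then
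$$E_0\in L\cap\tfrac14B\subseteq\tfrac12T\subseteq\tfrac12K+\tfrac12B'.$$
Hence $K\subseteq AH+\frac12K+(\Lambda+\frac12)B'$. Comparing support functions gives $K\subseteq2AH+(2\Lambda+1)B'$. ∎

### B.2 The induction

We prove the following statement for $j=0,\dots,D$. There are $g,h_1,\dots,h_N$ of norm at most $A=A_j(s,d,q)\ge1$ such that every $g\pm h_i$ is consistent and
$$K_x(\varphi)\le A\max_i|\varphi(J_xh_i)|+A\,B_{x,\delta_j(x)}(\varphi)\qquad\text{for all }x,\varphi.\tag{7}$$
Equivalently, $K(x)\subseteq A\operatorname{conv}\{\pm J_xh_i\}+A\,B(x,\delta_j(x))$.

For $j=0$, take $g=f^\circ$ and $h_i=0$. The case $j=D$ proves the theorem, because $\delta_D=0$. Assume the statement for some $j<D$. Since $A$ depends only on $s,d,q$, the constants below may depend on it.

**Step 1: A cover at the current scale.** Let $\varepsilon_0\in(0,\frac12]$ be a constant to be fixed in Step 2, and put
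$$\rho(y)=\varepsilon_0\inf_x\big(\delta_j(x)+|x-y|\big).$$
This function is $1$-Lipschitz, and (6) gives $\delta_j/C\le\rho\le\varepsilon_0\delta_j$. Let $\Omega=\{\rho>0\}$. Choose a maximal family of points $x_\nu\in\Omega$ whose balls of radius $\rho_\nu/20$ are disjoint, where $\rho_\nu=\rho(x_\nu)$. This family is countable.

Let $Q_\nu$ and $Q_\nu^*$ be the closed balls about $x_\nu$ of radii $\rho_\nu/4$ and $\rho_\nu/2$. By maximality, each $y\in\Omega$ has some $\nu$ with $|y-x_\nu|\le(\rho(y)+\rho_\nu)/20$, which implies $y\in Q_\nu$. On $Q_\nu^*$ we have $\rho_\nu/2\le\rho\le3\rho_\nu/2$. Intersecting balls thus have comparable radii, and a volume comparison shows that each $Q_\nu^*$ meets at most $C$ others.

Choose smooth functions $\theta_\nu:\mathbb R^d\to[0,1]$ that equal $1$ on $Q_\nu$, are supported in $Q_\nu^*$, and satisfy $|\partial^\beta\theta_\nu|\le C\rho_\nu^{-|\beta|}$ for $|\beta|\le r+1$.

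**Step 2: Local changes.** For each $\nu$, choose $f_{\nu0},\dots,f_{\nu D}\in V$ whose jets at $x_\nu$ span a simplex of maximal volume in $J_{x_\nu}V$. Volume is taken in the affine hull, and vertices are repeated if its dimension is below $D$. By maximality, every point of $J_{x_\nu}V$ has barycentric coordinates in $[-1,1]$.

For $f,f'\in V$, there are therefore coefficients $|b_l|\le2$ with $\sum_lb_l=0$ such that
$$f-f'-\sum_lb_l(f_{\nu l}-g)$$
has zero jet at $x_\nu$. The terms in $g$ cancel, so this function has norm at most $4D+8$. Every $x\in Q_\nu$ satisfies $|x-x_\nu|\le\varepsilon_0\delta_j(x)$. By (3) and (5), we can fix $\varepsilon_0$ so small that the jet of this function at $x$ lies in $\frac1{16}B(x,\delta_j(x))$. Thus, for $x\in Q_\nu$,
$$K_x(\varphi)\le2(D+1)\max_l|\varphi(J_x(f_{\nu l}-g))|+\tfrac1{16}B_{x,\delta_j(x)}(\varphi).\tag{8}$$

The function $g$ is consistent, since it is the average of $g\pm h_1$. By (2) and (7), there is $p_{\nu l}\in\operatorname{conv}\{\pm h_i\}$ such that
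$$v_{\nu l}=\frac{f_{\nu l}-g+2A^2p_{\nu l}}{1+2A^2}\qquad\text{satisfies}\qquad J_{x_\nu}v_{\nu l}\in B(x_\nu,\delta_j(x_\nu)).$$
The function $g+v_{\nu l}$ is a convex combination of $f_{\nu l}$ and $g+p_{\nu l}$, so it is consistent. Put $u_{\nu l}=\theta_\nu v_{\nu l}$. Since $0\le\theta_\nu\le1$ and each $S(x)$ is convex, $g+u_{\nu l}$ is also consistent.

Taylor's theorem gives $|\partial^\beta v_{\nu l}|\le C\rho_\nu^{s-|\beta|}$ on $Q_\nu^*$ for $|\beta|\le r$. Since $\|v_{\nu l}\|\le C$ and $\rho_\nu\le C$, the product rule gives $\|u_{\nu l}\|\le C$. The jets of $u_{\nu l}$ and $v_{\nu l}$ agree on $Q_\nu$. So (8) yields a constant $C_1\ge A$ such that, for $x\in Q_\nu$,
$$K_x(\varphi)\le C_1\max_i|\varphi(J_xh_i)|+C_1\max_l|\varphi(J_xu_{\nu l})|+\tfrac1{16}B_{x,\delta_j(x)}(\varphi).\tag{9}$$

**Step 3: Combining the changes.** Let the constant $M\ge1$ bound the number of pairs $(\nu,l)$ for which $Q_\nu^*$ contains any given point, and put $\tau=1/(4M)$. Let $\eta\in(0,\tau]$ be a constant to be fixed below. For coefficients $\xi_{i\nu l}\in[-\eta,\eta]$, define
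$$g'=g+\tau\sum_{\nu,l}u_{\nu l},\qquad h_i'=\tfrac12h_i+\sum_{\nu,l}\xi_{i\nu l}u_{\nu l}.$$
At any two points, at most $2M$ terms of a sum contribute. All partial sums therefore have norm at most $C$, and by Arzelà–Ascoli so do the full sums. On $\Omega$ the sums are locally finite.

At each point, $g'\pm h_i'$ is a convex combination of consistent values. It gives weight $\frac12$ to $g\pm h_i$, weights $\tau\pm\xi_{i\nu l}\in[0,2\tau]$ to at most $M$ of the functions $g+u_{\nu l}$, and the remaining weight to $g$. Hence $g'\pm h_i'$ is consistent.

For the same reason, $g'$ and $g'+(\tau/\eta)\sum_{\nu,l}\xi_{i\nu l}u_{\nu l}$ are consistent, with norms bounded independently of $\eta$. By (2), there is a constant $C_2$, independent of $\eta$, such that for all $x$ and $\varphi$,
$$|\varphi(J_xh_i')-\tfrac12\varphi(J_xh_i)|\le C_2\,\eta\,K_x(\varphi),\qquad|\varphi(J_xh_i')|\le C_2K_x(\varphi).\tag{10}$$
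Fix $\eta=\min\{\tau,1/(16C_1C_2)\}$.

**Step 4: Choosing the coefficients.** We will choose $\xi$ so that
$$K_x(\varphi)\le C\max_i|\varphi(J_xh_i')|+\tfrac18B_{x,\delta_j(x)}(\varphi)\qquad\text{for all }x,\varphi.\tag{11}$$
By homogeneity, it suffices to bound $\max_i|\varphi(J_xh_i')|$ below by a positive constant whenever $K_x(\varphi)=1$ and $B_{x,\delta_j(x)}(\varphi)\le8$. Consider such a pair $(x,\varphi)$.

If $\max_i|\varphi(J_xh_i)|\ge1/(4C_1)$, then (10) gives the lower bound $1/(16C_1)$ for every $\xi$. By (7), this case includes all $x\notin\Omega$, since $\delta_j(x)=0$ there.

Let $Z_\nu$ be the set of remaining pairs with $x\in Q_\nu$. For these pairs, (9) gives $\max_l|\varphi(J_xu_{\nu l})|\ge1/(4C_1)$. Draw all $\xi_{i\nu l}$ independently and uniformly from $[-\eta,\eta]$. For a fixed pair in $Z_\nu$, the $N$ variables $\varphi(J_xh_i')$ are independent and have densities at most $2C_1/\eta$. Therefore, for $0<t<1$,
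$$\Pr\Big(\max_i|\varphi(J_xh_i')|\le2t\Big)\le Ct^N.\tag{12}$$

To handle all of $Z_\nu$, equip the $D$-dimensional dual of $\mathcal P$ with the norm
$$\|\varphi\|_\nu=K_{x_\nu}(\varphi)+B_{x_\nu,\rho_\nu}(\varphi).$$
On $Q_\nu$ we have $\rho_\nu\le\delta_j(x)$. By (4) and (5), $\|\varphi\|_\nu\le C$ for every $(x,\varphi)\in Z_\nu$, and $K_x(\cdot)\le C\|\cdot\|_\nu$ for every $x\in Q_\nu$. For two pairs in $Z_\nu$ and any $\xi$, (3), (5) and (10) now give
$$|\varphi(J_xh_i')-\varphi'(J_{x'}h_i')|\le C\|\varphi-\varphi'\|_\nu+C\big(|x-x'|/\rho_\nu\big)^\alpha.$$
So $Z_\nu$ has a subset of at most $Ct^{-D-d/\alpha}$ pairs, independent of $\xi$, that approximates all these values to within $t$.

Let $E_\nu$ be the event that $\max_i|\varphi(J_xh_i')|<t$ for some pair in $Z_\nu$. By (12) and a union bound,
$$\Pr(E_\nu)\le Ct^{N-D-d/\alpha},$$
and the exponent is positive. The event $E_\nu$ involves only the coefficients of balls that meet $Q_\nu^*$. It is thus independent of the family of all other events, with at most $C$ exceptions.

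We use the local lemma of Erdős and Lovász (1975). It states that finitely many events can be avoided simultaneously if each has probability at most $p$, each is independent of the family of all others apart from at most $\Delta\ge1$ of them, and $4p\Delta\le1$. For a sufficiently small constant $t$, it applies to every finite subfamily of the $E_\nu$. These events are open subsets of the compact product space of coefficients. Some $\xi$ therefore avoids all of them, which proves (11).

**Step 5: Passing to the next scale.** By (10) and (11), Lemma B.1 applies at every $x$ to $H=\operatorname{conv}\{\pm J_xh_i'\}$, with a constant independent of $x$. It gives (7) for $j+1$, with $g',h_i'$ and a larger constant. This completes the induction. ∎

## C Proof of Theorem 5.1

Let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$ on $\mathbb R^{d-1}$. Then $\dim\mathcal H_r=\binom{d+r-2}{r}$. Fix a norm on $\mathcal H_r$, and in this section put $M=\dim\mathcal H_{r-1}$.

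**Lemma C.1.** For a dense cone of functionals $\varphi$ on $\mathcal H_r$, there are points $y_0,\dots,y_M$ and nonzero weights $\gamma_0,\dots,\gamma_M$ such that:

1. the values of $Q\in\mathcal H_{r-1}$ at $y_1,\dots,y_M$ can be prescribed arbitrarily;
2. $\sum_i\gamma_iQ(y_i)=0$ for all $Q\in\mathcal H_{r-1}$;
3. $\sum_i\gamma_iP(y_i)=\varphi(P)$ for all $P\in\mathcal H_r$.

*Proof.* We first show that linear combinations of $\binom{n+r-2}{r-1}$ $r$-th powers of linear forms are dense among real forms of degree $r$ in $n$ variables. This is clear when $n=1$ or $r=1$.

Otherwise, given a form $F$, use induction to approximate $\partial_1F$ by $\sum_ia_iL_i^{r-1}$ with $\binom{n+r-3}{r-2}$ terms. Perturb the linear forms so that $\partial_1L_i\ne0$, and put $G=\sum_ia_iL_i^r/(r\,\partial_1L_i)$. Then $\partial_1(F-G)$ is small, so $F-G$ is close to a form in the other $n-1$ variables. By induction, that form can be approximated with $\binom{n+r-3}{r-1}$ powers. Pascal's identity gives the claim.

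Take $n=d-1$, so that the number of powers is $M$. Identify $\varphi$ with the form $z\mapsto\varphi(\langle z,\cdot\rangle^r)$. This is a linear isomorphism that sends evaluation at $b$ to $\langle z,b\rangle^r$. Hence the functionals
$$\varphi(P)=\sum_{i=0}^M\mu_iP(b_i)$$
are dense. They remain dense if we require that all $\mu_i\ne0$ and that evaluations at any $M$ of the $b_i$ are independent on $\mathcal H_{r-1}$. Indeed, these conditions exclude only zero sets of nonzero polynomials in $(\mu,b)$.

For such a functional, there is a relation $\sum_ic_iQ(b_i)=0$ on $\mathcal H_{r-1}$ in which every $c_i$ is nonzero. Set $\lambda_i=\mu_i/c_i$, $y_i=\lambda_ib_i$ and $\gamma_i=c_i\lambda_i^{1-r}$. All three properties follow by homogeneity. ∎

**Step 1: The distribution.** Write inputs as $(v,t)\in\mathbb R\times\mathbb R^{d-1}$, and fix $\sigma\in(0,1)$. Choose unit functionals $\varphi_1,\dots,\varphi_J$ from Lemma C.1 that form a $\sigma$-net of the dual unit sphere. Denote their points and weights by $y_{ji}$ and $\gamma_{ji}$. Choose distinct $v_1,\dots,v_J\in[0,\sigma]$, and then a small $\varepsilon>0$.

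The input distribution mixes the uniform distribution on $[-1,1]^d$ with atoms at all points $(v_j,\varepsilon y_{ji})$. Atoms with $i\ge1$ receive the interval $[0,0]$. Every other input receives $[-|t|^{r-1},|t|^{r-1}]$, where $|t|^0=1$. The zero function is consistent. We will examine the atoms $x_j=(v_j,\varepsilon y_{j0})$.

**Step 2: The reduced interval at $x_j$ is wide.** Fix a smooth compactly supported function $\chi$ that equals $1$ on the cube. Choose $c_0=c_0(s,d)>0$ such that every unit $P\in\mathcal H_r$ satisfies $\|c_0\chi P\|\le\frac12$, and $c_0|P(t)|\le\frac12|t|^{r-1}$ on the cube.

Given a unit $P$, use property 1 to choose $Q_j\in\mathcal H_{r-1}$ with $Q_j(y_{ji})=-P(y_{ji})$ for $i\ge1$. Let $\chi_j$ be smooth functions on $\mathbb R$ with $\chi_j(v_j)=1$ and $\chi_j(v_{j'})=0$ for $j'\ne j$. Define
$$f(v,t)=c_0\,\chi(v,t)\Big(P(t)+\varepsilon\sum_j\chi_j(v)Q_j(t)\Big).$$
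This function vanishes at all the exactly labeled atoms. For small $\varepsilon$, uniformly over unit $P$, it has norm at most $1$ and is bounded in absolute value by $|t|^{r-1}$ on the cube. Thus $\pm f\in\widetilde{\mathcal F}_0$.

Properties 2 and 3 give $\gamma_{j0}f(x_j)=c_0\varepsilon^r\varphi_j(P)$. Choosing $P$ with $\varphi_j(P)=1$, we obtain
$$|\gamma_{j0}|\,w(x_j)\ge2c_0\varepsilon^r.\tag{13}$$

**Step 3: A small ensemble nearly agrees at some $x_j$.** Let $f\in\widetilde{\mathcal F}_0$. Since $|f(v,t)|\le|t|^{r-1}$ on the cube, the Taylor polynomial of $f(v_j,\cdot)$ at zero has no terms of degree below $r-1$. Write $T_f(v)\in\mathcal H_r$ for the degree-$r$ part of the Taylor polynomial of $f(v,\cdot)$ at zero. The exact labels and properties 2 and 3 give
$$\gamma_{j0}f(x_j)=\sum_{i=0}^M\gamma_{ji}f(v_j,\varepsilon y_{ji})=\varepsilon^r\varphi_j(T_f(v_j))+O(\varepsilon^s).\tag{14}$$
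The implied constant depends on the net, but not on $f$ or $\varepsilon$. Moreover, in the norm of $\mathcal H_r$ we have $\|T_f(0)\|\le C$ and $\|T_f(v_j)-T_f(0)\|\le C\sigma^\alpha$, where $C=C(s,d)$.

Now let $f_1,\dots,f_k\in\widetilde{\mathcal F}_0$. Since $k-1<\dim\mathcal H_r$, some unit functional $\varphi$ vanishes on all the differences $T_{f_i}(0)-T_{f_1}(0)$. Choose $\varphi_j$ within $\sigma$ of $\varphi$. Then for all $i,i'$,
$$\big|\varphi_j\big(T_{f_i}(v_j)-T_{f_{i'}}(v_j)\big)\big|\le C\sigma^\alpha.$$
By (13) and (14), the spread at $x_j$ is at most $\big(C\sigma^\alpha+O(\varepsilon^\alpha)\big)w(x_j)$. Taking first $\sigma$ and then $\varepsilon$ small enough proves the theorem. ∎

## D Additional proofs

### D.1 Proof of Proposition 2.2

Part 1 holds because $f^*(x)\in I(x)$.

For part 2, every empirical minimizer has zero empirical projection loss, since $f^*$ does. The class $\mathcal F$ is compact under locally uniform convergence. Any limit point $f$ of the minimizers respects every sampled interval. Almost surely the sample is dense in the support of $\mathcal D_I$, so $f\in\widetilde{\mathcal F}_0$ and $|f-f^*|\le w$. Bounded convergence along subsequences gives the claim.

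For part 3, set
$$l^*(x)=\max\big\{-1,\ \sup\,(l-|x-x'|^s)\big\},\qquad u^*(x)=\min\big\{1,\ \inf\,(u+|x-x'|^s)\big\},$$
where $(x',l,u)$ ranges over the support. Both functions have Hölder seminorm at most $1$. Every $f\in\widetilde{\mathcal F}_0$ satisfies $-1\le l^*\le f\le u^*\le1$. On the support we also have $l\le l^*(x')\le u^*(x')\le u$. Hence both functions belong to $\widetilde{\mathcal F}_0$, and $I(x)=[l^*(x),u^*(x)]$. ∎

### D.2 Proof of Proposition 4.3

Divide $[0,1]$ into $J$ equal cells. Spread half the mass uniformly over their endpoints, with interval $[0,0]$. Spread the other half uniformly over their midpoints $z_1,\dots,z_J$, with interval $[-1,1]$.

A tent on one cell, with coefficients $\pm(\frac14,-\frac12,\frac14)$, is consistent and has height $\pm1/(8J)$. Thus $w(z_i)\ge1/(4J)$ and $W\ge1/(8J)$.

A unit $(x-t)_+$ is affine on a cell unless $t$ lies in the cell's interior. In that case it differs from its chord at the midpoint by at most $1/(4J)$. A consistent network has zero chord on every cell, so
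$$\sum_i|f(z_i)|\le\frac1{4J}\sum_j|a_j|\le\frac1{4J}.$$
It follows that $\mathbb E|f(X)|\le1/(8J^2)\le W/J$.

The spreads of $k$ consistent networks sum to at most $k/(4J)$ over the midpoints. If each spread is at least $c/(4J)$, then $k\ge cJ$. ∎

### D.3 Proof of Proposition 4.4

Use the same cells and midpoints. Put half the mass on exact observations that enforce $g_1(0)=0$, $g_1(1)=1-1/J$, and $g_2(i/J)=0$ for all $i$. Spread the other half uniformly over observations of $g_2(z_i)$, with interval $[-1,1]$.

Fix a cell. Inside it, let $g_1'=0$ and let $g_2$ be a tent with slopes $\pm1$, of either sign. On the other cells, let $g_1'=1$ and $g_2=0$. Extended by constants outside $[0,1]$, this function is consistent and has norm at most $1$. So the width at each midpoint is at least $1/J$, and $W\ge1/(2J)$.

Every consistent $g$ of norm at most $1$ satisfies
$$\int_0^1(g_2')^2\le1-\int_0^1(g_1')^2\le1-\Big(1-\frac1J\Big)^2\le\frac2J.$$
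Therefore $\sum_i|g_2(z_i)|\le\frac12\int_0^1|g_2'|\le1/\sqrt{2J}$. Predicting the exact labels where they are given, and zero at the midpoints, has error at most $1/(2J\sqrt{2J})\le W/\sqrt{2J}$. ∎
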